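# MINIMAX VARIANCE WITHOUT SYMMETRY IN LÉVY NEIGHBOURHOODS: SOME EXACT SOLUTIONS, AND A SHARP FACTOR OF FOUR FOR THE NORMAL MODEL

Claude

*Autonomous unpublished manuscript*

(Abbreviated title: MINIMAX VARIANCE WITHOUT SYMMETRY)

## SUMMARY

Huber's minimax variance problem for location is considered with no symmetry restriction on the errors. All translation equivariant estimators compete, and variance is measured, as Huber proposed, through the limit of the maximal normalized quantile range. The problem is solved in closed form when the error distribution is prescribed at equally spaced points, subject to a log-concavity condition. For $\delta>0$, the solution covers the Lévy neighbourhoods $\mathcal P_{\varepsilon,\delta}(G)$ in which $G$ is a point mass, and those in which $\varepsilon=0$ and $G$ is log-concave on a lattice of span $2\delta$.

For a point mass the minimax variance is $\delta^2/\arcsin^2(1-2\varepsilon)$, which exceeds Huber's information bound, and the classical ranking of estimators is reversed. An L-estimator is minimax. M-estimators with bounded, odd, monotone scores are not, if $\varepsilon>0$. R-estimators have infinite maximal variance. The same ranking holds in the limit $\delta\to\infty$ for every symmetric $G$, and in the limit $\varepsilon\to\frac12$ for normal $G$.

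In every Lévy neighbourhood of the normal or logistic distribution, giving up symmetry multiplies the minimax variance by at most 4, and this constant cannot be reduced. Finally, when the standard deviation of an estimator is measured against the range, the Gini mean difference or the mean deviation, an L-estimator is exactly minimax at every sample size.

*AMS subject classifications.* Primary 62F35; secondary 62C20, 62G30.

*Key words and phrases.* Robust estimation, asymmetric errors, Lévy neighbourhood, minimax variance, M-, R- and L-estimators, arcsine weights.

## 1. INTRODUCTION AND SUMMARY

Suppose that $X_1,\dots,X_n$ are independent with distribution $F(x-\theta)$, and that $F$ is known only to belong to a class $\mathcal F$. Our main example is the Lévy neighbourhood

$$\mathcal P_{\varepsilon,\delta}(G)=\{F \mid G(x-\delta)-\varepsilon\le F(x)\le G(x+\delta)+\varepsilon\ \text{ for all } x\},\tag{1.1}$$

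with $0\le\varepsilon<\frac12$ and $\delta\ge0$. Write $I(F)$ for Fisher information for location, and $F_0$ for the member of $\mathcal F$ minimizing it. The theory of Huber (1964) gives $1/I(F_0)$ as the minimax variance. Collins and Wiens (1989) found $F_0$ in (1.1) for a class of symmetric $G$ which includes the normal. Extending Sacks and Ylvisaker (1972) and Collins (1983), they showed that the M- and R-estimators efficient at $F_0$ are minimax, while the efficient L-estimator is not.

The formulas on which these conclusions for M- and R-estimators rest are the true asymptotic variances when $F$ is symmetric. Nothing in (1.1) makes $F$ symmetric. We ask what the minimax variance is over the whole neighbourhood, and which estimators attain it.

Huber (1981, Section 1.4) supplied a criterion which needs neither symmetry nor asymptotic normality. Fix $\gamma\in(0,\frac12)$ and put $z=\Phi^{-1}(1-\gamma)$. Let $T=\{T_n\}$ be translation equivariant, and let $q_u(T_n,F)=\inf\{x\mid P_F(T_n\le x)\ge u\}$. Define

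$$v(T,\mathcal F)=\limsup_{n\to\infty}\ \sup_{F\in\mathcal F}\ n\left[\frac{q_{1-\gamma}(T_n,F)-q_\gamma(T_n,F)}{2z}\right]^2,\qquad v(\mathcal F)=\inf_T v(T,\mathcal F).\tag{1.2}$$

The infimum is over all translation equivariant sequences. If $T_n$ is asymptotically normal about its own limit, uniformly in $F$, then $v(T,\mathcal F)$ is its maximal asymptotic variance. Bias is not charged. This is appropriate when samples with a common error distribution are compared, since their biases cancel, and it is the viewpoint of Bickel and Lehmann (1975). None of our results depends on $\gamma$.

Asymmetry has been approached in several ways. Jaeckel (1971) let it vanish as $n$ grows, and Collins (1976) confined it to the tails. Collins (1986) found the maximal variance of trimmed means under asymmetric contamination. Fraiman, Yohai and Zamar (2001) optimized functions of bias and variance among M-estimators. These papers do not determine the minimum in (1.2).

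In Section 2 we determine it for classes in which $F$ is prescribed at equally spaced points, under a log-concavity condition. The minimum information problem for prescribed values of $F$ was solved by Huber (1974). The minimax variance turns out to be strictly larger than $1/I(F_0)$, and we give an explicit estimator attaining it. In particular, if $\Delta$ is the unit mass at 0 and $\delta>0$,

$$v(\mathcal P_{\varepsilon,\delta}(\Delta))=\frac{\delta^2}{\arcsin^2(1-2\varepsilon)}.\tag{1.3}$$

Here the model says only that the errors fall below $-\delta$, and above $\delta$, with probability at most $\varepsilon$ each. The minimax estimator is then a trimmed mean with weights asymptotically proportional to $[u(1-u)]^{-1/2}$. From (1.3) we deduce that, in all the neighbourhoods for which Collins and Wiens found $F_0$,

$$1/I(F_0)\le v(\mathcal P_{\varepsilon,\delta}(G))\le 4/I(F_0).$$

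The constant 4 is best possible already for normal $G$. For continuous $G$ we obtain these bounds and some limits, but not the exact value of $v$ at fixed $(\varepsilon,\delta)$.

In Section 3 we compare the three classical families. R-estimators have infinite maximal variance whenever $\delta>0$, or $\varepsilon>0$ and $G$ is continuous. M-estimators with bounded, odd, monotone scores miss (1.3) by a definite factor when $\varepsilon>0$. Thus the family which fails under symmetry is the one which succeeds here. This persists as $\delta\to\infty$ for every symmetric $G$, and as $\varepsilon\to\frac12$ if the tail quantiles of $G$ vary slowly.

We end with an exact finite-sample minimax property of L-estimators, for a criterion of the type which Mason (1983) studied among L-estimators and under symmetry.

## 2. MINIMAX VARIANCE IN $\mathcal P_{\varepsilon,\delta}$

Throughout, $\sigma=1-2\varepsilon$, $\bar G=1-G$, and $F_n$ is the empirical distribution function. We write $v_L(\mathcal F)$ for the infimum in (1.2) restricted to L-estimators $\int_0^1F_n^{-1}(u)m(u)\,du$, with $m$ a continuous probability density.

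Given $h>0$, $K\ge1$ and $0\le t_0<t_1<\dots<t_K\le1$, put $p_k=t_k-t_{k-1}$ and

$$\mathcal S=\{F\mid F((k-1)h-)\le t_{k-1}\ \text{ and }\ F(kh)\ge t_k,\quad k=1,\dots,K\}.\tag{2.1}$$

A continuous member of $\mathcal S$ has $F(kh)=t_k$ at the interior points, and has tail masses at most $t_0$ and $1-t_K$. Define probability vectors on $\{0,\dots,K\}$ by

$$\alpha=(t_1,p_2,\dots,p_K,1-t_K),\qquad \beta=(t_0,p_1,\dots,p_{K-1},1-t_{K-1}).$$

Their first $k$ components sum to $t_k$ and $t_{k-1}$ respectively. Theorem 1 requires:

**A)** The ratio $\beta_i/\alpha_i\in[0,\infty]$ is non-decreasing in $i$.

The second part of Theorem 2 requires:

**B)** $\mathcal P_{\varepsilon,\delta}(G)$ contains a symmetric $F_0$ with $I(F_0)<\infty$, whose score $\psi_0=-f_0'/f_0$ is non-decreasing and locally absolutely continuous on the line. For some $\delta\le x_1\le x_2\le\infty$ we have $F_0(x)=G(x-\delta)-\varepsilon$ on $[x_1,x_2]$. The function $J(\psi_0)=2\psi_0'-\psi_0^2$ is non-increasing on $(0,\infty)$, and is constant on $(0,x_1)$ and on $(x_2,\infty)$.

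Assumption A) always holds if $K=1$. It also holds if $t_k=G(kh)$ and $G$ has a log-concave density, symmetric or not. Indeed $\alpha$ and $\beta$ then arise by grouping $G(x)$ and $G(x-h)$ at $h,\dots,Kh$, and grouping preserves a monotone likelihood ratio.

Assumption B) lists properties of the minimum information distributions established in Theorems 1 and 2 of Collins and Wiens (1989) and their proofs. It holds for all $\varepsilon$ and $\delta$ if $G$ is normal or logistic.

We shall use the spherical geometry of Bhattacharyya (1943) and Rao (1945). Let $P\ne P^*$ have densities $f,f^*$ with respect to some measure, and put

$$\rho=\int\sqrt{ff^*},\qquad \ell=2\arccos\rho\in(0,\pi].$$

We call $\rho$ the *affinity*. The *arc* from $P$ to $P^*$, of length $\ell$, is the family $P_s$, $0\le s\le\ell$, with densities given by

$$\sqrt{f_s}=\frac{\sqrt f\,\sin\frac{\ell-s}2+\sqrt{f^*}\,\sin\frac s2}{\sin\frac\ell2}.$$

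The affinity of $P_s$ and $P_{s'}$ is $\cos\frac{s-s'}2$. Where $f+f^*>0$, $\sqrt{f_s}$ is proportional, as a function of $s$, to $\cos\frac{\tau-s}2$, where

$$\tau=2\arctan\frac{\sqrt{f^*/f}-\rho}{\sqrt{1-\rho^2}}\in[\ell-\pi,\pi].\tag{2.2}$$

Hence

$$\frac{\partial}{\partial s}\log f_s=\tan\frac{\tau-s}2,\qquad 0<s<\ell.\tag{2.3}$$

This score has mean 0 and variance 1 under $P_s$. It is uniformly bounded, as are its derivatives in $s$, when $s$ stays in a compact subset of $(0,\ell)$. If $f^*/f$ is non-decreasing then so is the score, and $P_s$ is stochastically increasing in $s$.

The following lemma is a form of the information inequality for quantile ranges, summed along an arc.

**LEMMA 1.** Let $P_s$, $0\le s\le \ell$, be the arc from a distribution $P(x)$ to its translate $P(x-h)$, where $h>0$. Suppose that, for some fixed distribution $H$, all the convolutions $P_s*H$ belong to $\mathcal F$. Then $v(\mathcal F)\ge (h/\ell)^2$.

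*Proof.* Let $T$ be equivariant. Write $q_u(s)=q_u(T_n,P_s*H)$ and $r_n=\sup_s[q_{1-\gamma}(s)-q_\gamma(s)]$. Let $d_n(s,s')$ be the total variation distance between the $n$-fold products of $P_s$ and $P_{s'}$. Convolution does not increase this distance.

If $q_\gamma(s')>q_{1-\gamma}(s)$, then the event $\{T_n\le q_{1-\gamma}(s)\}$ has probability at least $1-\gamma$ at $s$ and less than $\gamma$ at $s'$. Therefore

$$d_n(s,s')\le1-2\gamma\quad\Longrightarrow\quad q_\gamma(s')\le q_{1-\gamma}(s)\le q_\gamma(s)+r_n.\tag{2.4}$$

Fix $0<\eta<\ell/2$ and $0<c<2z$. Divide $[\eta,\ell-\eta]$ into $\lceil(\ell-2\eta)\sqrt n/c\rceil$ equal steps. By (2.3), Taylor's theorem and the central limit theorem for bounded variables, the log likelihood ratio across a step is asymptotically $N(-c^2/2,c^2)$, uniformly over the steps. Thus $d_n$ tends uniformly to $2\Phi(c/2)-1<1-2\gamma$, and (2.4) applies to every step for large $n$.

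On the two end intervals use the bound

$$d_n(s,s')\le\Big(1-\cos^{2n}\tfrac{s-s'}2\Big)^{1/2}\le\tfrac12\sqrt n\,|s-s'|.$$

It shows that (2.4) applies to steps of length at most $2(1-2\gamma)/\sqrt n$.

By equivariance $q_\gamma(\ell)-q_\gamma(0)=h$. Adding (2.4) over all the steps gives

$$h\le r_n\Big[\sqrt n\Big(\frac\ell c+\frac\eta{1-2\gamma}\Big)+3\Big].$$

Let $n\to\infty$, and then $\eta\to0$ and $c\to2z$. We obtain $\liminf\sqrt n\,r_n/(2z)\ge h/\ell$. □

We now construct the estimator. Let $\pi(s)=(\pi_i(s))$ be the arc from $\alpha$ to $\beta$, so that

$$\rho=\sqrt{t_0t_1}+\sum_{k=1}^{K-1}\sqrt{p_kp_{k+1}}+\sqrt{(1-t_{K-1})(1-t_K)},\qquad\ell=2\arccos\rho.\tag{2.5}$$

Let $\tau_i$ be the values (2.2) for this arc. Assumption A) says that $\tau_0\le\dots\le\tau_K$. For a probability vector $y$ put

$$\Lambda(s,y)=\sum_{i=0}^Ky_i\tan\frac{\tau_i-s}2,\qquad \hat s(y)=\sup\{s\in(0,\ell)\mid\Lambda(s,y)>0\},$$

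with $\sup\emptyset=0$. Thus $\hat s(y)$ is the maximum likelihood estimate of $s$ from cell frequencies $y$.

For $0<\eta<\ell/3$ choose a smooth $\chi$ which is 0 on $[0,\eta]$ and 1 on $[\ell-\eta,\ell]$, with $0\le\chi'\le(\ell-3\eta)^{-1}$. Put $\varphi(y)=\chi(\hat s(y))$. Let $y^F(x)$ be the probability vector obtained by grouping $F$ at $x,x+h,\dots,x+(K-1)h$, so that its first $k$ components sum to $F(x+(k-1)h)$. Define

$$T^\eta(F)=\int_{-\infty}^\infty\big[\varphi(y^F(x))-1(x<0)\big]\,dx,\qquad T^\eta_n=T^\eta(F_n).\tag{2.6}$$

**THEOREM 1.** Assume A), and let $\ell$ be given by (2.5). Then:

i) $v(\mathcal S)=(h/\ell)^2$.

ii) $v(T^\eta,\mathcal S)\le h^2/(\ell-3\eta)^2$. Consequently (2.6) is minimax if $\eta=\eta_n\to0$ sufficiently slowly.

iii) $v(\mathcal S)>1/\inf\{I(F)\mid F\in\mathcal S\}$.

*Proof.* We begin with the lower bound in i). Put $\omega=t_0/t_1$ and $\omega'=(1-t_K)/(1-t_{K-1})$. Let $N,N'$ be geometric variables with $P(N\ge j)=\omega^j$ and $P(N'\ge j)=(\omega')^j$ for $j\ge0$. Let $H_0$ and $H_K$ be the distributions of $-Nh$ and $(K+N')h$. For $0<i<K$ let $H_i$ be the unit mass at $ih$. Set $P=\sum\alpha_iH_i$ and $P^*=\sum\beta_iH_i$. For $j\ge0$ and $1\le k\le K$,

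$$\begin{aligned}
P(-jh)&=t_1\omega^j, & P((k-1)h)&=t_k, & 1-P((K-1+j)h)&=(1-t_K)(\omega')^j,\\
P^*(-jh)&=t_0\omega^j, & P^*((k-1)h)&=t_{k-1}, & 1-P^*((K-1+j)h)&=(1-t_{K-1})(\omega')^j.
\end{aligned}$$

Hence $P^*(x)=P(x-h)$. The $H_i$ have disjoint supports, so the arc from $P$ to $P^*$ is $P_s=\sum\pi_i(s)H_i$, and it has length $\ell$.

By A), $u_k(s)=P_s((k-1)h)$ decreases from $t_k$ to $t_{k-1}$, for $1\le k\le K$. This gives the constraints (2.1) at the interior points. At the end points,

$$P_s(0-)=\omega u_1(s)\le t_0,\qquad 1-P_s(Kh)=\omega'(1-u_K(s))\le1-t_K.$$

Thus $P_s\in\mathcal S$, and Lemma 1 gives $v(\mathcal S)\ge(h/\ell)^2$.

Next we prove ii), which will complete i). Write $\psi_i=\tan\frac{\tau_i-s}2$ and $b=\sum y_i\psi_i^2$. Then

$$\partial\Lambda/\partial s=-\tfrac12(1+b).\tag{2.7}$$

We have $\varphi=0$ where $\Lambda(\eta,y)<0$, and $\varphi=1$ where $\Lambda(\ell-\eta,y)>0$. Where $\Lambda(\eta/2,y)>0>\Lambda(\ell-\eta/2,y)$, the implicit function theorem shows that $\hat s$ is smooth, with $\partial\hat s/\partial y_i=2\psi_i/(1+b)$. These three relatively open sets cover the simplex, so $\varphi$ is smooth on it. Since $4b/(1+b)^2\le1$, its partial derivatives $\varphi_i$ satisfy

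$$\sum_iy_i\varphi_i(y)=0,\qquad \sum_iy_i\varphi_i^2(y)\le(\ell-3\eta)^{-2}.\tag{2.8}$$

These relations hold for *every* $y$, whether or not it lies on the arc.

Say that $y$ is *below* $y'$ if each partial sum of $y$ is at least the corresponding partial sum of $y'$. By A), we then have $\Lambda(s,y)\le\Lambda(s,y')$.

The function $\sum\alpha_i\log\pi_i(s)$ is maximal at $s=0$, and its derivative $\Lambda(s,\alpha)$ is strictly decreasing. Hence $\Lambda(\eta,\alpha)<0$, and likewise $\Lambda(\ell-\eta,\beta)>0$. As $\Lambda$ is linear in $y$, it follows that $\varphi=0$ within a fixed positive distance of the vectors below $\alpha$. Similarly $\varphi=1$ within a fixed positive distance of the vectors above $\beta$. In particular the integrand in (2.6) has bounded support for every $F$. A change of variable then shows that $T^\eta$ is equivariant.

Let $F\in\mathcal S$. By (2.1), $y^F(x)$ is above $\beta$ for $x<0$ and below $\alpha$ for $x\ge h$. Suppose that $D_n=\sup|F_n-F|$ is less than a suitable constant, not depending on $F$. Then the integrands of $T^\eta(F_n)$ and $T^\eta(F)$ agree outside $[0,h)$, and Taylor's theorem gives

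$$T^\eta_n-T^\eta(F)=\frac1n\sum_{j=1}^nIC(X_j;F)+O(D_n^2),\qquad IC(X;F)=\int_0^h\varphi_{i(X,x)}(y^F(x))\,dx.$$

Here $i(X,x)$ is the cell containing $X$ in the grouping which defines $y^F(x)$. The constant in the remainder does not depend on $F$, and $\sqrt nD_n$ is bounded in probability uniformly in $F$.

The influence curve is uniformly bounded. By (2.8) and Minkowski's integral inequality, it has mean 0 and standard deviation at most $h/(\ell-3\eta)$.

Now take any sequence of sample sizes tending to infinity, and of members of $\mathcal S$. Pass to a subsequence along which the variance of $IC$ converges. Along it, $\sqrt n\,(T_n^\eta-T^\eta(F))$ has a normal limit, possibly degenerate, with variance at most $h^2/(\ell-3\eta)^2$. Its quantiles converge accordingly. This proves the bound in ii), and a diagonal argument supplies $\eta_n$.

It remains to prove iii). Let $I_*$ be the infimum, and suppose that $h^2I_*\le\ell^2$. The root densities of a minimizing sequence are bounded in $L^2$, together with their derivatives. A subsequence therefore converges locally uniformly to some $g$, with $\int g^2\le1$ and $4\int (g')^2\le I_*$. Along a further subsequence the distribution functions converge locally uniformly to a continuous $F$ satisfying (2.1). This $F$ has density $g^2$, and may have mass at $\pm\infty$. Since $t_0<t_K$, $g$ is not identically zero.

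Group $F(x)$ and $F(x-h)$ at $h,\dots,Kh$. We obtain vectors $y$ below $\alpha$ and $y'$ above $\beta$. Put $r_i=\sqrt{\beta_i/\alpha_i}$. By A), the affinity $\rho_F$ of $F(x)$ and $F(x-h)$ satisfies

$$\rho_F\le\sum\sqrt{y_iy_i'}\le\Big(\sum y_ir_i\Big)^{1/2}\Big(\sum y'_i/r_i\Big)^{1/2}\le\rho.\tag{2.9}$$

(If $r_0=0$ then $y_0'=0$, and if $r_K=\infty$ then $y_K=0$. The undefined terms are omitted.)

Let $\hat g$ be the unitary Fourier transform of $g$. Let $\Omega$ have density $|\hat g|^2$, with its remaining mass at 0. Then $\rho_F=E\cos h\Omega$ and $E(h\Omega)^2\le h^2I_*/4\le\ell^2/4<\pi^2$.

The function $x\mapsto\cos\min(\sqrt x,\pi)$ is convex and non-increasing, is strictly convex on $[0,\pi^2]$, and does not exceed $\cos\sqrt x$. Since $\Omega^2$ is not degenerate, Jensen's inequality gives $\rho_F>\cos(\ell/2)=\rho$. This contradicts (2.9). □

**COROLLARY 1.** Let $\delta>0$.

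i) For $0\le\varepsilon<\frac12$,
$$v(\mathcal P_{\varepsilon,\delta}(\Delta))=v_L(\mathcal P_{\varepsilon,\delta}(\Delta))=\delta^2/\arcsin^2\sigma.$$
The minimax estimator (2.6) is an L-estimator, whose weight function converges in $L^1$ to
$$m_0(u)=\frac{1(\varepsilon<u<1-\varepsilon)}{2\arcsin\sigma\,\sqrt{u(1-u)}}.$$

ii) Let $G$ have masses $p_k$ on a finite or infinite set of consecutive points of a lattice of span $2\delta$, with $p_k^2\ge p_{k-1}p_{k+1}$. Then
$$v(\mathcal P_{0,\delta}(G))=\delta^2\Big/\arccos^2\Big(\sum_k\sqrt{p_kp_{k+1}}\Big).$$

*Proof.* Up to a translation, the class in i) is $\mathcal S$ with $K=1$, $h=2\delta$, $t_0=\varepsilon$ and $t_1=1-\varepsilon$. The arc passes through $(u,1-u)$ at

$$s=\arcsin\sigma-\arcsin(2u-1).$$

Hence $\ell=2\arcsin\sigma$, and this $s$ equals $\hat s(u,1-u)$ for $\varepsilon<u<1-\varepsilon$. Formula (2.6) is now the mean of the distribution function $M(F(x))$, where $M(u)=1-\varphi(u,1-u)$. It is thus an L-functional with weight $M'$. Since $0\le M'\le\ell m_0/(\ell-3\eta)$, and both $M'$ and $m_0$ integrate to 1, we have $M'\to m_0$ in $L^1$.

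For ii), put $h=2\delta$ and place $p_k$ at $(k-\frac12)h$. The neighbourhood consists of the distributions lying stochastically between $G(x+\delta)$ and $G(x-\delta)$. These two have a monotone likelihood ratio, so the arc joining them lies in the neighbourhood. Lemma 1 gives the lower bound.

With $t_k=\sum_{j\le k}p_j$, every member satisfies $F(kh-)\le t_k\le F(kh)$ for all $k$. Retaining a finite block of cells, we enclose the neighbourhood in a translate of a class $\mathcal S$ satisfying A). As the block exhausts the support, the affinity (2.5) tends to $\sum\sqrt{p_kp_{k+1}}$. Theorem 1 gives the upper bound. □

*Remarks:*

1. Identity (2.7) is the relation $2\psi'-\psi^2=\text{const}$, which produces the tangent scores of Huber (1964), Sacks and Ylvisaker (1972) and Collins and Wiens (1989). Here it is used in the parameter of the arc, instead of in the observation. Building an estimator from a comparison of two stochastically extreme distributions goes back to Huber (1968). The geometry of root densities was applied to robust testing by Birgé (1984).

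2. Take $\varepsilon=\frac14$ in Corollary 1 i). If the errors are known only to have interquartile range at most $r$, the minimax asymptotic standard error is $3r/(\pi\sqrt n)$. The estimator does not depend on $r$.

3. Corollary 1 ii) applies to any distribution with a log-concave density, after rounding to the nearest multiple of $2\delta$. It thus gives exact solutions in neighbourhoods which shrink to that distribution as $\delta\to0$.

We turn to a general symmetric centre $G$. For $a>0$ put

$$\mathcal C_a=\{F\mid F(-a-)\le\varepsilon\le F(-a),\ \ F(a-)\le1-\varepsilon\le F(a)\}.$$

The arc used in Theorem 1 for $\mathcal P_{\varepsilon,a}(\Delta)$ lies in $\mathcal C_a$, since on it $F(-a)=F(a-)\in[\varepsilon,1-\varepsilon]$. Hence

$$v(\mathcal C_a)\ge a^2/\arcsin^2\sigma.\tag{2.10}$$

**LEMMA 2.** Let $G$ be symmetric about 0, and let $a>0$. Then $\mathcal C_a\subset\mathcal P_{\varepsilon,\delta}(G)$ in each of the following cases:

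i) $\varepsilon>0$ and $a=\delta-G^{-1}(1-\varepsilon)$;

ii) $\varepsilon\ge\frac13$ and $a=\delta+G^{-1}(2\varepsilon)$.

*Proof.* By reflection it suffices to check that $F(x)\le G(x+\delta)+\varepsilon$. This is clear for $x<-a$. In case i) the right side is at least 1 for $x\ge-a$.

In case ii) put $c=G^{-1}(2\varepsilon)$. On $[-a,a)$ the right side is at least $G(-c)+\varepsilon=1-G(c-)+\varepsilon\ge1-\varepsilon$. For $x\ge a$ it is at least $G(c)+\varepsilon\ge3\varepsilon\ge1$. □

**THEOREM 2.** Let $G$ be symmetric about 0, write $\mathcal P=\mathcal P_{\varepsilon,\delta}(G)$, and put

$$\lambda=\inf\Big\{\frac{\delta+c}{\arcsin(\sigma-2\bar G(c))}\ \Big|\ c>0,\ 2\bar G(c)<\sigma\Big\}.$$

i) We have
$$\delta^2/\arcsin^2\sigma\le v(\mathcal P)\le v_L(\mathcal P)\le\lambda^2.$$
If $\varepsilon\ge\frac13$, then $\delta$ may be replaced by $\delta+G^{-1}(2\varepsilon)$ on the left.

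ii) Under B),
$$1/I(F_0)\le v(\mathcal P)\le v_L(\mathcal P)\le4/I(F_0).$$

iii) If $G$ is normal or logistic and $\varepsilon=0$, then $v(\mathcal P)I(F_0)\to4$ as $\delta\to\infty$.

*Proof.* If $P\in\mathcal P_{\varepsilon,\delta}(\Delta)$ then $P*G\in\mathcal P$. The first lower bound in i) therefore follows from Lemma 1, with $H=G$ and the arc used for $\mathcal P_{\varepsilon,\delta}(\Delta)$. The second follows from (2.10) and Lemma 2. The upper bound follows from Corollary 1 i), because $\mathcal P\subset\mathcal P_{\varepsilon+\bar G(c),\,\delta+c}(\Delta)$.

The first inequality in ii) is classical. The location family of $F_0$ is locally asymptotically normal (van der Vaart, 1998, Chapter 7), and one applies the argument of (2.4) to the single shift $c/\sqrt{nI(F_0)}$, with $c<2z$.

For the last inequality we show that $\lambda^2I(F_0)\le4$. We may suppose that $\lambda>0$. By the definition of $\lambda$ and right continuity,

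$$2[G(x-\delta)-\varepsilon]-1\le\sin\min(x/\lambda,\pi/2),\qquad x\ge\delta.\tag{2.11}$$

Let $C$ have density $2(\pi\lambda)^{-1}\cos^2(x/\lambda)$ on $|x|\le\pi\lambda/2$. Then $I(C)=4/\lambda^2$. For $0\le y\le\pi/2$,

$$2C(\lambda y)-1-\sin y=\tfrac2\pi(y+\sin y\cos y)-\sin y.$$

The right side vanishes at both ends. Its derivative $(\frac4\pi\cos y-1)\cos y$ is first positive and then negative, so it is non-negative. By (2.11) and B), $C\ge F_0$ on $[x_1,x_2]$.

By B) again, $J(\psi_0)(x)$ equals, almost everywhere, a constant minus $\int1(|x|>r)\,d\nu(r)$, where $\nu$ is a positive measure on $[x_1,x_2]$. Hence, with $\psi_C$ the score of $C$,

$$I(F_0)=\int J(\psi_0)\,dF_0\le\int J(\psi_0)\,dC=\int(2\psi_0\psi_C-\psi_0^2)\,dC\le I(C)=4/\lambda^2.$$

For iii), note that the distributions $F_0(\delta x)$ are tight as $\delta\to\infty$, and their limit points are supported on $[-1,1]$. By Wirtinger's inequality, applied to the root density, such a distribution has information at least $\pi^2$. Fisher information is weakly lower semicontinuous (Huber, 1981, Section 4.4), so $\liminf\delta^2I(F_0)\ge\pi^2$. By i), $v(\mathcal P)\ge4\delta^2/\pi^2$. Together with ii), this gives the limit. □

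*Remarks:*

4. For $G=\Phi$, $\varepsilon=0$ and $\delta=5,10,50$, Table III of Collins and Wiens (1989) gives $1/I(F_0)=8.74,\ 21.71,\ 312.16$. Theorem 2 i) shows that every equivariant estimator has maximal variance at least $10.13,\ 40.52,\ 1013.2$ respectively. The distributions responsible are normal mixtures, so that a restriction to smooth densities would not remove the excess.

## 3. MINIMAX PROPERTIES OF M-, R- AND L-ESTIMATORS

We start with R-estimators. A signed rank statistic computed from the $X_i-t$ changes only when $t$ crosses one of the averages $(X_i+X_j)/2$. With the usual conventions an R-estimate is such an average, or the midpoint of two of them. This and equivariance are all that we use, so the scores may depend on $n$ and on the data.

**THEOREM 3.** Suppose that $\delta>0$, or that $\varepsilon>0$ and $G$ is continuous. Then there is $d>0$ such that, for every $n$ and every R-estimator,

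$$\sup_{F\in\mathcal P_{\varepsilon,\delta}(G)}\big[q_{1-\gamma}(T_n,F)-q_\gamma(T_n,F)\big]\ge d/4.$$

In particular $v(T,\mathcal P_{\varepsilon,\delta}(G))=\infty$.

*Proof.* If $\delta>0$, put $d=\delta$ and let $H$ be the convolution of $G$ with the uniform distribution on $[-\delta/2,\delta/2]$. Otherwise put $H=G$, and choose $d$ so that $G(x+d/2)-G(x)\le\varepsilon$ for all $x$.

Let $P_\theta$ be obtained from $H(x-\theta)$ by rounding to the nearest multiple of $d$. Then $P_\theta(x+\theta)$ belongs to $\mathcal P_{\varepsilon,\delta}(G)$. Since $H$ is continuous, $P_\theta$ is continuous in $\theta$ in total variation. The probability under $P_\theta$ that $T_n\le0$ is therefore continuous in $\theta$. By equivariance it tends to 1 along $\theta=-jd$ and to 0 along $\theta=jd$, as $j\to\infty$. So it equals $\frac12$ for some $\theta$.

Under this $P_\theta$ the estimator is a multiple of $d/4$. Hence $q_\gamma\le0$ and $q_{1-\gamma}\ge d/4$. □

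Theorem 3 does not conflict with the theorem of Collins and Wiens on R-estimators. Their variance formula describes the one-sample estimator at a fixed, smooth, symmetric $F$.

Next let $T_n$ be an M-estimator, that is, an equivariantly chosen point at which $\sum\psi(X_i-t)$ changes sign. We take $\psi$ bounded, odd, non-decreasing and positive on $(0,\infty)$. For $\varepsilon>0$ this includes all the scores $\psi_0$ of Collins and Wiens. Write $v_M(\mathcal F)$ for the infimum in (1.2) over these estimators, and define

$$\kappa(\sigma)=\sigma\int_0^1\big[(1+s)(1+(1-2\sigma)s)\big]^{-1/2}\,ds.$$

**THEOREM 4.** Let $0<\varepsilon<\frac12$, and suppose that $\mathcal F\supset\mathcal C_a$. Then $v_M(\mathcal F)\ge a^2/\kappa^2(\sigma)$. Moreover $\kappa(\sigma)<\arcsin\sigma$, and $\kappa(\sigma)/\arcsin\sigma\to\log2$ as $\varepsilon\to\frac12$.

*Proof.* Fix $\psi$, and suppose that $v=v(T,\mathcal F)$ is finite. For $0<y<a$ put

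$$S(y)=\psi(a+y)+\psi(a-y),\qquad p(y)=\psi(a+y)/S(y).$$

The function $p$ is non-decreasing, with values in $[\frac12,1]$.

Choose $y$, and $R>2a$, so that $\psi$ is differentiable at $a\pm y$ and at $R$. Let $F$ have masses $\varepsilon,\ \sigma(1-p),\ \sigma p,\ \varepsilon$ at the points $y-R,\ -a,\ a,\ y+R$. Then $F\in\mathcal C_a$ and $\int\psi(x-y)\,dF=0$. Direct calculation gives

$$D=\int\psi'(x-y)\,dF=2\varepsilon\psi'(R)+\sigma Sp'(y),$$

$$E=\int\psi^2(x-y)\,dF=2\varepsilon\psi^2(R)+\sigma S^2p(1-p)\ \ge\ S^2\big[2\varepsilon p^2+\sigma p(1-p)\big].$$

The inequality uses $\psi(R)\ge\psi(a+y)=Sp$.

Apply the central limit theorem to $\sum\psi(X_i-y-t/\sqrt n)$. Since $\psi$ is monotone, this yields

$$P_F(\sqrt n(T_n-y)\le t)\to\Phi(tD/\sqrt E).$$

Hence $D\sqrt v\ge\sqrt E$. As $\psi$ is bounded and monotone, we may let $R\to\infty$ with $\psi'(R)\to0$. Thus

$$\sqrt v\,\sigma p'(y)\ge\big[2\varepsilon p^2+\sigma p(1-p)\big]^{1/2}\quad\text{for almost all }y\in(0,a).$$

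Divide by the right side and integrate over $y$. Since $p$ is monotone,

$$a\le\sqrt v\,\sigma\int_{1/2}^1\big[(1-\sigma)p^2+\sigma p(1-p)\big]^{-1/2}dp=\sqrt v\,\kappa(\sigma),$$

by the substitution $p=(1+s)/2$.

Finally, $\arcsin\sigma=\sigma\int_0^1(1-\sigma^2s^2)^{-1/2}ds$, and

$$(1+s)(1+(1-2\sigma)s)-(1-\sigma^2s^2)=2(1-\sigma)s+(1-\sigma)^2s^2>0\qquad(s>0).$$

This gives $\kappa(\sigma)<\arcsin\sigma$. The limit follows from $\int_0^1(1+s)^{-1}ds=\log2$. □

**COROLLARY 2.** Let $G$ be symmetric about 0, and let $v$, $v_L$, $v_M$ refer to $\mathcal P_{\varepsilon,\delta}(G)$.

i) If $G=\Delta$, $\varepsilon>0$ and $\delta>0$, then $v_L=v$ and $v_M/v\ge[\arcsin\sigma/\kappa(\sigma)]^2>1$.

ii) If $\varepsilon$ is fixed and $\delta\to\infty$, then $v_L\sim v\sim\delta^2/\arcsin^2\sigma$. If also $\varepsilon>0$, then
$$\liminf v_M/v\ge[\arcsin\sigma/\kappa(\sigma)]^2>1.$$

iii) Suppose that $G^{-1}(1-u)$ is positive and slowly varying as $u\to0$, as it is for the normal and logistic distributions. Then, as $\varepsilon\to\frac12$ and uniformly in $\delta\ge0$,
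$$v_L\sim v\sim\big[(\delta+G^{-1}(2\varepsilon))/\sigma\big]^2,\qquad \liminf v_M/v\ge(\log2)^{-2}>2.$$

*Proof.* Part i) follows from Corollary 1 and Theorem 4, since $\mathcal C_\delta\subset\mathcal P_{\varepsilon,\delta}(\Delta)$.

For ii), fix $c$ in the definition of $\lambda$, let $\delta\to\infty$, and then let $c\to\infty$. The ratio of the two bounds in Theorem 2 i) tends to 1. The statement on $v_M$ follows from Theorem 4 and Lemma 2 i).

For iii), fix $0<\eta<\frac12$ and take $c=G^{-1}(1-\eta\sigma)$. Then

$$\lambda\le(\delta+c)/\arcsin((1-2\eta)\sigma).$$

By slow variation, $c\sim G^{-1}(1-\sigma)=G^{-1}(2\varepsilon)$ as $\sigma\to0$. Compare this with the second lower bound in Theorem 2 i), and let $\eta\to0$. The statement on $v_M$ follows from Theorem 4 and Lemma 2 ii). □

Part iii) includes the Kolmogorov neighbourhoods of the normal distribution, in which Sacks and Ylvisaker (1972) found that the L-estimator fails under symmetry. Numerical values for part i) are in Table I.

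The optimality of L-estimators also has an exact form. Let $w$ be continuous and bounded on $(0,1)$, with $w(u)\ge c_0u(1-u)$ for some $c_0>0$. Put $w(0)=w(1)=0$, and define

$$W(F)=\int_{-\infty}^\infty w(F(x))\,dx,\qquad Z=\int_0^1\frac{w(u)}{\sqrt{u(1-u)}}\,du.$$

The choices $w=1$, $w=2u(1-u)$ and $w=\min(u,1-u)$ make $W(F)$ the range, the Gini mean difference and the mean deviation about the median. With sd denoting standard deviation, put

$$C(T_n)=\sup\{\operatorname{sd}_F(T_n)/W(F)\mid 0<W(F)<\infty\}.$$

**THEOREM 5.** Let $w$ be as above. For every $n$, the infimum $C_n$ of $C(T_n)$ over all translation equivariant estimators is attained by a linear combination of order statistics, with real coefficients summing to 1. Moreover

$$\sqrt n\,C_n\ge1/Z\quad\text{for all }n,\qquad \sqrt n\,C_n\to1/Z.$$

When $w=1$, the same estimator minimizes the maximal variance over $\mathcal P_{0,\delta}(\Delta)$, for every $n$ and every $\delta>0$.

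*Proof.* Let $N$ be binomial $(n,u)$. For a function $g$ on $\{0,\dots,n\}$ with $g(0)=0$ and $g(n)=1$, put

$$c(g)=\sup_{0<u<1}\operatorname{sd}_u(g(N))/w(u).$$

Let $T_n$ be equivariant, and fix $h>0$. Let $F$ have mass $u$ at 0 and mass $1-u$ at $h$, and let $N$ count the zeros in the sample. Write

$$E(T_n\mid N)=T_n(h,\dots,h)-h\,g(N).$$

Here $g$ does not depend on $u$. We have $g(0)=0$, and $g(n)=1$ by equivariance. Since $W(F)=hw(u)$ and $\operatorname{sd}_F(T_n)\ge h\operatorname{sd}_u(g(N))$, it follows that $C(T_n)\ge c(g)$.

Conversely, given such a $g$, put

$$L_g=\sum_{i=1}^n[g(i)-g(i-1)]X_{(i)}=\int\big[1(x\ge0)-g(nF_n(x))\big]dx.$$

Apply Minkowski's integral inequality to the difference of two independent copies of $L_g$. For every $F$ with $0<W(F)<\infty$ this gives

$$\operatorname{sd}_F(L_g)\le\int\operatorname{sd}_{F(x)}(g(N))\,dx\le c(g)W(F).$$

Hence $C_n=\inf_g c(g)$. The function $c$ is lower semicontinuous, and its finite sublevel sets are bounded, as one sees by taking $u=\frac12$. So the infimum is attained, and the corresponding $L_g$ is minimax. Taking $w=1$ and $h=2\delta$ proves the last assertion of the theorem.

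The information inequality gives

$$\Big|\frac d{du}E_ug(N)\Big|\le c(g)\,w(u)\sqrt{\frac n{u(1-u)}}.$$

Integrating over $(0,1)$, we get $1\le\sqrt n\,c(g)Z$.

For the limit, fix $\eta>0$. Choose $b>0$ and a continuous probability density $m$, vanishing outside $[3b,1-3b]$, such that

$$m(u)\sqrt{u(1-u)}\le(1+\eta)w(u)/Z.$$

Let $g(k)=\int_0^{k/n}m(u)\,du$. Since $m$ is uniformly continuous, $\sqrt n\operatorname{sd}_u(g(N))\to m(u)\sqrt{u(1-u)}$ uniformly in $u$. This controls the supremum over $[b,1-b]$, where $w$ is bounded away from 0.

For $u\le b$ and $3bn\ge2$, Chernoff's bound gives

$$\operatorname{var}_u g(N)\le P(N\ge3bn)\le(eu/3b)^{3bn}\le(e/3)^{3bn}(u/b)^2.$$

So $\sqrt n\operatorname{sd}_u(g(N))/w(u)\to0$ uniformly on $(0,b]$, and similarly on $[1-b,1)$. Thus $\limsup\sqrt n\,C_n\le(1+\eta)/Z$. □

*Remarks:*

5. For the range, the Gini mean difference and the mean deviation, $1/Z$ equals $1/\pi$, $4/\pi$ and $2/(\pi-2)$. In particular, for errors confined to an interval of length 1, the minimax variance is asymptotic to $1/(\pi^2n)$. The sample mean has maximal variance $1/(4n)$, and the information bound is $1/(4\pi^2n)$.

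6. Two-point distributions are known to be extremal in variance bounds for order statistics; see Papadatos (1995). In Theorem 5 they also show that no other equivariant estimator can do better.

## REFERENCES

Bhattacharyya, A. (1943). On a measure of divergence between two statistical populations defined by their probability distributions. *Bull. Calcutta Math. Soc.* 35, 99–109.

Bickel, P.J. and Lehmann, E.L. (1975). Descriptive statistics for nonparametric models II. Location. *Ann. Statist.* 3, 1045–1069.

Birgé, L. (1984). Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* 3, 259–282.

Collins, J.R. (1976). Robust estimation of a location parameter in the presence of asymmetry. *Ann. Statist.* 4, 68–85.

Collins, J.R. (1983). On the minimax property for R-estimators of location. *Ann. Statist.* 11, 1190–1195.

Collins, J.R. (1986). Maximum asymptotic variances of trimmed means under asymmetric contamination. *Ann. Statist.* 14, 348–354.

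Collins, J. and Wiens, D. (1989). Minimax properties of M-, R- and L-estimators of location in Lévy neighbourhoods. *Ann. Statist.* 17, 327–336. (Theorem and table numbers cited here are those of the preprint, Technical Report 87.20.)

Fraiman, R., Yohai, V.J. and Zamar, R.H. (2001). Optimal robust M-estimates of location. *Ann. Statist.* 29, 194–223.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Huber, P.J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* 10, 269–278.

Huber, P.J. (1974). Fisher information and spline interpolation. *Ann. Statist.* 2, 1029–1033.

Huber, P.J. (1981). *Robust Statistics.* Wiley, New York.

Jaeckel, L.A. (1971). Robust estimates of location: symmetry and asymmetric contamination. *Ann. Math. Statist.* 42, 1020–1034.

Mason, D.M. (1983). A minimax criterion for choosing weight functions for L-estimates of location. *Ann. Statist.* 11, 317–325.

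Papadatos, N. (1995). Maximum variance of order statistics. *Ann. Inst. Statist. Math.* 47, 185–193.

Rao, C.R. (1945). Information and the accuracy attainable in the estimation of statistical parameters. *Bull. Calcutta Math. Soc.* 37, 81–91.

Sacks, J. and Ylvisaker, D. (1972). A note on Huber's robust estimation of a location parameter. *Ann. Math. Statist.* 43, 1068–1075.

van der Vaart, A.W. (1998). *Asymptotic Statistics.* Cambridge University Press.

## TABLE I: VARIANCES FOR $\mathcal P_{\varepsilon,\delta}(\Delta)$, IN UNITS OF $\delta^2$

| $\varepsilon$ | $1/I(F_0)$ | $v=v_L$ | $v\,I(F_0)$ | lower bound for $v_M$ |
|---|---|---|---|---|
| 0 | .101 | .405 | 4 | – |
| .01 | .200 | .532 | 2.66 | .587 |
| .05 | .378 | .798 | 2.11 | .983 |
| .10 | .636 | 1.16 | 1.83 | 1.56 |
| .25 | 2.60 | 3.65 | 1.40 | 5.83 |
| .40 | 21.6 | 24.7 | 1.14 | 46.1 |

Entries are rounded. For $\varepsilon>0$, $F_0$ has a squared cosine centre and exponential tails (Huber, 1974). Its information is given by $\delta^2I(F_0)=4x^3\tan x/(1+x\tan x)$, where $x\in(0,\pi/2)$ solves $2\varepsilon(1+x\tan x)=\cos^2x$. For $\varepsilon=0$, $\delta^2I(F_0)=\pi^2$.
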